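\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rec}{rec}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\textup{(\theenumi)}}
\allowdisplaybreaks

\begin{document}
\title{\textsc{On the role of the dimension in Pazy's trichotomy for compositions of projectors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
If a composition of $m$ projectors onto closed convex subsets of $\RR^d$ has no fixed point, then its iterates tend to infinity sublinearly. For $d,m\ge2$, let $\gamma(d,m)$ be the infimum of all $\gamma>0$ such that they can grow as fast as $\sqrt n/(\log n)^\gamma$. We prove that $\gamma(2,m)=1/2$, as for two sets, and we construct three sets in $\RR^3$ showing that $\gamma(3,3)<1/2$. We also prove that $\gamma(d,m)\ge1/((d-1)^2+1)$, whatever the number of sets. For fixed $m\ge3$, the difference $\gamma(d,m)-1/m$ is positive and lies, up to constants, between two negative powers of $d$. All our examples converge cosmically.
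\end{abstract}

\section{Introduction}

We work in the Euclidean space $X=\RR^d$, with $d\ge2$. Our standing assumption is that $m\ge2$, that
\begin{equation}
\boxed{\text{$A_1,\dots,A_m\subseteq X$ are nonempty, closed and convex,}}
\end{equation}
with projectors $P_1,\dots,P_m$, and that
\begin{equation}
\boxed{T=P_m\cdots P_2P_1.}
\end{equation}
Bauschke's zero displacement theorem excludes one of the three alternatives in Pazy's trichotomy, and the following two remain.

\begin{fact}[\textbf{Pazy; Bauschke; \cite{Pazy,B03}}]\label{f:Pazy}
Either $T$ has a fixed point and all its orbits are bounded, or $\|T^nx\|\to\infty$ and $\|T^nx\|/n\to0$ for every $x\in X$.
\end{fact}

The second alternative specifies neither a direction nor a speed. Bauschke, Douglas and Moursi \cite{BDM} studied \emph{cosmic convergence}, that is, convergence of $T^nx/\|T^nx\|$. For two projectors they proved it when $d=2$, and also when the recession cones of the sets meet in a ray \cite[Theorem~2.5]{BDM}. Ryu \cite{Ryu} disproved their conjecture that it holds for all fixed-point free nonexpansive mappings; see also \cite{GK}.

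For two sets, the speed is well understood. The squares of the displacements $\|T^{n+1}x-T^nx\|$ are summable. Hence the displacements are $o(n^{-1/2})$, and planar examples show that this power is optimal; see Lytchak and Petrunin \cite{LP}. Summability comes from the decrease of the distance between consecutive projections, and for $m\ge3$ there is no comparable variational description of the method \cite{BCC}. For general $m$, Kohlenbach \cite{Koh} obtained a polynomial rate of asymptotic regularity in Hilbert space. None of these rates depends on the dimension.

\emph{We ask how far the estimate $\|T^nx\|=o(n)$ can be improved in a given dimension.}

The optimal power of $n$ turns out to be $1/2$ for all $d$ and $m$. The geometry is recorded by a logarithmic factor. Let
\begin{equation}
\boxed{\gamma(d,m):=\inf\Big\{\gamma>0\ \Big|\
\begin{array}{l}
\text{for some $A_1,\dots,A_m\subseteq\RR^d$ and $x\in\RR^d$,}\\
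\|T^nx\|\ge\sqrt n/(\log n)^\gamma\text{ for all large }n
\end{array}\Big\}.}
\end{equation}
A smaller value means faster escape. Embedding the space or repeating a set shows that $\gamma(d,m)$ is nonincreasing in both variables.

\begin{theorem}\label{t:main}
Let $d,m\ge2$.
\begin{enumerate}
\item If $d=2$ or $m=2$, then $\gamma(d,m)=1/2$. Otherwise, $\gamma(d,m)<1/2$.
\item $\gamma(d,m)\ge1/\big((d-1)^2+1\big)$.
\item If $m\ge3$, there are $c_m,C_m>0$, depending only on $m$, such that
\[
\frac1m+\frac{c_m}{d^{8}}\le\gamma(d,m)\le\frac1m+C_m\Big(\frac{\log d}{d}\Big)^{2/m}.
\]
\end{enumerate}
\end{theorem}

The case $m=2$ is essentially classical and is included for comparison. We have not found the other assertions in the literature. In the examples that give the upper estimates, all the sets have the same ray as recession cone and every orbit converges cosmically. So the differences in speed are present even in the most favourable situation considered in \cite{BDM}.

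We use standard convex analysis as in \cite{BC}, and write $\rec A$ for the recession cone of $A$. The letters $c$ and $C$ denote positive constants.

\section{Results}

A \emph{polygon} in a Euclidean space $H$ is a tuple $a=(a_1,\dots,a_m)\in H^m$. We set $a_0:=a_m$ and call $g_j:=a_j-a_{j-1}$ its \emph{edges}. We also put
\[
\boxed{\tau:=\cot(\pi/m).}
\]
For $0<\alpha<1$, the identity $\int_0^\infty(1-e^{\ii u})u^{-1-\alpha}du=\alpha^{-1}\Gamma(1-\alpha)e^{-\ii\pi\alpha/2}$ gives
\begin{equation}\label{e:int}
\int_0^\infty\frac{\sin u}{u^{1+\alpha}}\,du=I_\alpha\tan\frac{\pi\alpha}2,
\quad\text{where}\quad
I_\alpha:=\int_0^\infty\frac{1-\cos u}{u^{1+\alpha}}\,du.
\end{equation}
The exponent $1/m$ will arise because $\kappa_\alpha:=\tau\tan(\pi\alpha/2)-1$ vanishes at $\alpha=2/m$ when $m\ge3$. In that case, with constants depending only on $m$,
\begin{equation}\label{e:kappa}
c(\alpha-2/m)\le\kappa_\alpha\le C(\alpha-2/m)\qquad(2/m\le\alpha\le0.7).
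\end{equation}

\subsection{From curves of polygons to convex sets}

Let $a\colon[0,t_*]\to H^m$ be bounded, where $t_*>0$, and set
\[
G_j(t,s):=\scal{g_j(t)}{a_j(s)-a_j(t)}.
\]
Given $0<\alpha\le1$, we call $a$ an \emph{$\alpha$-curve} if there are $c,C>0$ such that
\begin{equation}\label{e:curve}
G_j(t,s)\ge c(t-s)^\alpha\quad\text{and}\quad G_j(s,t)\ge-C(t-s)^\alpha
\end{equation}
for all $j$ and all $s<t$. The two quantities are related by
\begin{equation}\label{e:swap}
G_j(t,s)+G_j(s,t)=-\scal{g_j(t)-g_j(s)}{a_j(t)-a_j(s)}.
\end{equation}

\begin{lemma}\label{l:lift}
Suppose that there is an $\alpha$-curve in $H^m$, where $H=\RR^{d-1}$, and let $\gamma>\alpha/2$. Set $e:=(0,1)\in H\times\RR=X$. Then there are closed convex sets $A_1,\dots,A_m\subseteq X$, each with recession cone $\RR_+e$, such that for every $x\in X$,
\[
\|T^nx\|\ge\frac{\sqrt n}{(\log n)^\gamma}\ \text{ for all large $n$,}
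\qquad\text{and}\qquad\frac{T^nx}{\|T^nx\|}\to e.
\]
In particular, $\gamma(d,m)\le\alpha/2$.
\end{lemma}

\begin{proof}
Choose $\alpha/2<\gamma'<\gamma$ and put $\varepsilon_k:=k^{-2\gamma'}$ for $k\ge1$. Since $\sum\varepsilon_k^{1/\alpha}<\infty$, there are $0=t_0<t_1<\cdots<t_*$ with $t_k-t_{k-1}$ a fixed multiple of $\varepsilon_k^{1/\alpha}$. By \eqref{e:curve}, there are $c\le1$ and $C$ such that
\begin{equation}\label{e:sample}
G_j(t_k,t_l)\ge
\begin{cases}
c\,\varepsilon_k,&l<k;\\
-C(l-k)\varepsilon_k,&l>k.
\end{cases}
\end{equation}
Take $\Lambda\ge m$ so large that $c(\Lambda^r/2-1)\ge Cr$ for all integers $r\ge1$. Set
\[
h_k:=\Lambda^k,\qquad\delta_k:=\frac{c\,\varepsilon_k}{2h_k},\qquad
b_{k,j}:=\big(a_j(t_k),\,h_k+j\delta_k\big)\quad(0\le j\le m).
\]
For $1\le j\le m$, let $A_j$ be the closed convex hull of $\{b_{k,j}\mid k\ge1\}$. This set is unbounded and lies in the product of a bounded set with $\RR_+$, so $\rec A_j=\RR_+e$.

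Since $m\delta_k\le h_k$, it follows from \eqref{e:sample} that, for $l\ne k$,
\begin{align*}
\scal{b_{k,j}-b_{k,j-1}}{b_{l,j}-b_{k,j}}
&\ge G_j(t_k,t_l)+\delta_k(h_l-2h_k)\\
&=G_j(t_k,t_l)+c\,\varepsilon_k(\Lambda^{l-k}/2-1)\ge0.
\end{align*}
Hence $P_jb_{k,j-1}=b_{k,j}$, and $y_k:=b_{k,0}$ satisfies $Ty_k=y_k+m\delta_ke$.

Write $x_n:=T^nx$ and $z_n:=\scal{x_n}e$. Because $e\in\rec A_j$, we have $\scal{P_jy-y}e\ge0$ for all $y$. Thus $(z_n)$ is nondecreasing. Expanding $\|x_n-Ty_k\|^2\le\|x_{n-1}-y_k\|^2$ yields
\[
\|x_n-y_k\|^2\le\|x_{n-1}-y_k\|^2-2m\delta_k(h_k-z_n).
\]
For large $k$ we have $\|x-y_k\|^2\le2h_k^2$, and $m\delta_kh_k\ge c\,\varepsilon_k$. Summing over the first $n$ iterations therefore gives, for such $k$,
\begin{equation}\label{e:time}
z_n\le h_k/2\quad\Rightarrow\quad c\,n\,\varepsilon_k\le2h_k^2.
\end{equation}
It follows that $z_n\to\infty$. For large $n$, let $k$ be the least index with $z_n\le h_k/2$. Then $k=O(\log n)$ because $z_n=O(n)$. By \eqref{e:time},
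\[
z_n>\frac{h_k}{2\Lambda}\ge\frac{\sqrt{cn/2}}{2\Lambda k^{\gamma'}},
\]
which proves the growth estimate. Finally, the $H$-component of $x_n\in A_m$ is bounded, so $x_n/\|x_n\|\to e$.
\end{proof}

\begin{example}\label{ex:two}
Let $m=2$, $H=\RR$ and $a_2(t)=-a_1(t)=2-t$ on $[0,1]$. Then $G_j(t,s)=2(2-t)(t-s)$, so $a$ is a $1$-curve and $\gamma(2,2)\le1/2$.
\end{example}

\subsection{Three projectors in dimension three}

An $\alpha$-curve with $\alpha<1$ cannot be Lipschitz. Ours will be built from Weierstrass series. Fix $0<\alpha<1$, $b>1$ and an integer $D\ge1$. Let $(\cdot|\cdot)$ be the Hermitian product of $\CC^D$, linear in the first variable, and let $e_0,\dots,e_{D-1}$ be the standard basis. Put
\begin{equation}\label{e:v}
\xi_l:=b^l,\qquad u_l(t):=\xi_l^{-\alpha/2}e^{-\ii t\xi_l}\,e_{l\bmod D},\qquad v(t):=\sum_{l\ge0}u_l(t).
\end{equation}
The reuse of a coordinate at widely separated scales is borrowed from Assouad \cite{As}. Splitting the sum at $\xi_l=1/|t-s|$ shows that
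\begin{equation}\label{e:holder}
\sum_{l\ge0}\|u_l(t)-u_l(s)\|\le\sum_{l\ge0}\xi_l^{-\alpha/2}\min\{2,|t-s|\xi_l\}\le C|t-s|^{\alpha/2}.
\end{equation}

\begin{lemma}\label{l:W}
There is a bounded function $q\colon\RR\to\CC$, H\"older continuous with exponent $\alpha/2$, such that for $h:=t-s>0$,
\[
\big(v(t)\,\big|\,v(s)-v(t)\big)+q(t)-q(s)=\sum_{l\ge0}\xi_l^{-\alpha}(e^{-\ii h\xi_l}-1)+R(s,t),
\]
where
\[
|R(s,t)|\le\frac2{b^{\alpha D/2}-1}\sum_{l\ge0}\xi_l^{-\alpha}\min\{2,h\xi_l\}.
\]
\end{lemma}

\begin{proof}
Set $q(t):=\sum_{l<l'}(u_l(t)|u_{l'}(t))$. Its regularity follows from \eqref{e:holder} and $\sum\xi_l^{-\alpha/2}<\infty$. Expand the left side of the identity. The diagonal terms give the displayed series. A pair $l<l'$ contributes
\[
\big(u_{l'}(t)\,\big|\,u_l(s)-u_l(t)\big)-\big(u_l(s)-u_l(t)\,\big|\,u_{l'}(s)\big).
\]
This vanishes unless $D$ divides $l'-l$, and its modulus is at most $2\xi_{l'}^{-\alpha/2}\xi_l^{-\alpha/2}\min\{2,h\xi_l\}$. Now sum over $l'=l+D,l+2D,\dots$ and then over $l$.
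\end{proof}

To turn a plane curve into a curve of triangles, we use the existence theorem for rough differential equations, in Davie's formulation; see also \cite[Chapter~8]{FH}.

\begin{fact}[\textbf{Lyons; Davie; \cite{Ly}, \cite[Section~3]{Da}}]\label{f:rough}
Let $2/3<\alpha<1$. Suppose that $v\colon[0,1]\to\RR^2$ and the real numbers $\sigma(s,t)$ satisfy $\|v(t)-v(s)\|^2+|\sigma(s,t)|\le C(t-s)^\alpha$ and
\begin{equation}\label{e:chen}
\sigma(s,t)=\sigma(s,r)+\sigma(r,t)+\tfrac12\det\big(v(r)-v(s),v(t)-v(r)\big)
\end{equation}
whenever $0\le s\le r\le t\le1$. Let $V_1,V_2$ be smooth compactly supported vector fields on a Euclidean space. Then every point is the initial value of a continuous curve $a$ on $[0,1]$ such that, uniformly for $s<t$,
\begin{equation}\label{e:davie}
a(t)-a(s)=\Big(V_u+\tfrac12DV_u\,V_u+\sigma(s,t)[V_1,V_2]\Big)(a(s))+O\big((t-s)^{3\alpha/2}\big).
\end{equation}
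Here $u=(u_1,u_2):=v(t)-v(s)$, $V_u:=u_1V_1+u_2V_2$ and $[V_1,V_2]:=DV_2\,V_1-DV_1\,V_2$.
\end{fact}

The next lemma describes a vertical curve of Hausdorff dimension $2/\alpha>2$ in the Heisenberg group. Vertical curves of dimension greater than two were constructed by Antonelli and Young \cite{AY}, whose work suggested this step. We prove the form that we need.

\begin{lemma}\label{l:vertical}
For every $M>0$ there are $\alpha\in[3/4,1[$ and $v,\sigma$ as in Fact~\ref{f:rough} such that
\[
\|v(t)-v(s)\|\le4h^{\alpha/2}\quad\text{and}\quad\sigma(s,t)\ge Mh^\alpha
\]
whenever $h=t-s>0$ is sufficiently small.
\end{lemma}

\begin{proof}
In \eqref{e:v}, take $D=1$, $b=1000$ and $3/4\le\alpha<1$, and identify $\CC$ with $\RR^2$. Then $b^{\alpha/2}>13$, and \eqref{e:holder} holds with $C=4$. Define
\[
\sigma(s,t):=-\tfrac12\operatorname{Im}\Big(\big(v(t)\,\big|\,v(s)-v(t)\big)+q(t)-q(s)\Big).
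\]
This is $-\frac12\det(v(s),v(t))$ plus the increment of a function, so \eqref{e:chen} holds. Lemma~\ref{l:W} gives $\sigma(s,t)=O(h^\alpha)$.

Let $S(h):=\sum_{l\ge0,\,h\xi_l\le1}(h\xi_l)^{1-\alpha}$. We have $\sin u\ge u/2$ on $[0,1]$, and $\sum_{h\xi_l>1}(h\xi_l)^{-\alpha}\le2$. Hence Lemma~\ref{l:W} also gives
\[
2h^{-\alpha}\sigma(s,t)\ge\tfrac12S(h)-2-\tfrac14\big(S(h)+4\big)=\tfrac14S(h)-3.
\]
Choose an integer $N\ge16M+24$, and then $\alpha$ so close to $1$ that $b^{-N(1-\alpha)}\ge1/2$. If $h\le b^{-N}$, the $N$ largest terms of $S(h)$ are all at least $1/2$. Thus $S(h)\ge N/2$ and $\sigma(s,t)\ge Mh^\alpha$.
\end{proof}

\begin{theorem}\label{t:three}
For some $\alpha<1$ there is an $\alpha$-curve of triangles in the plane. Consequently, $\gamma(3,3)<1/2$.
\end{theorem}

\begin{proof}
Identify the plane with $\CC$ and read indices modulo $3$. On $\CC^3$, consider the linear vector fields
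\[
V_1(a)_j:=\cos(2\pi j/3)\,\ii g_j,\qquad V_2(a)_j:=\sin(2\pi j/3)\,\ii g_j.
\]
Both move the $j$th vertex orthogonally to the $j$th edge. In their bracket the multiples of $g_j$ cancel, leaving
\[
[V_1,V_2](a)_j=\sin(2\pi/3)\,g_{j-1}.
\]
An equilateral triangle with unit sides has $\scal{g_j}{g_{j-1}}=-1/2$. It therefore has a bounded open neighbourhood $U$ on which $\scal{g_j}{[V_1,V_2](a)_j}\le-1/4$ for all $j$. Multiply the fields by a smooth compactly supported function that equals $1$ on $U$.

Apply Fact~\ref{f:rough}, starting from this triangle, to the data of Lemma~\ref{l:vertical}. For small $t_*$, the curve stays in $U$ on $[0,t_*]$. Let $0\le s<t\le t_*$ and $h=t-s$. Since $V_u(a(s))_j$ is orthogonal to $g_j(s)$, and $\|u\|\le4h^{\alpha/2}$, the expansion \eqref{e:davie} gives
\[
|G_j(s,t)|=O(h^\alpha),\qquad G_j(s,t)\le-\tfrac14\sigma(s,t)+C_0h^\alpha+O(h^{3\alpha/2}),
\]
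and $\|a(t)-a(s)\|\le C_0h^{\alpha/2}+O(h^\alpha)$. The implied constants may depend on $M$, but $C_0$ depends only on $U$ and the fields. By \eqref{e:swap},
\[
G_j(t,s)\ge(M/4-C_1)h^\alpha-O(h^{3\alpha/2}),
\]
where $C_1$ is also independent of $M$. Take $M>4C_1$, and then take $t_*$ small. This proves \eqref{e:curve}, and Lemma~\ref{l:lift} applies.
\end{proof}

\begin{corollary}
There are three closed convex subsets of $\RR^3$ for which every orbit of $T$ converges cosmically and satisfies $\sum_n\|T^{n+1}x-T^nx\|^2=\infty$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{t:three} and Lemma~\ref{l:lift} with $\gamma=1/2$. If the series converged, Hardy's inequality would give $\sum_n\|T^nx-x\|^2/n^2<\infty$. This contradicts the divergence of $\sum_{n\ge2}1/(n\log n)$.
\end{proof}

\subsection{Examples in high dimension}

\begin{theorem}\label{t:high}
If $m\ge3$, then $\gamma(d,m)\le1/m+C_m(\log d/d)^{2/m}$.
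\end{theorem}

\begin{proof}
By Example~\ref{ex:two}, we may assume that $d$ is large. In \eqref{e:v}, take
\[
D:=\lfloor(d-3)/2\rfloor,\qquad\eta:=\frac{2\log D}D,\qquad b:=e^\eta,\qquad2/m\le\alpha\le0.7.
\]
Until $\alpha$ is chosen, all constants depend only on $m$. For $h=t-s>0$, put
\[
F(t,s):=\operatorname{Re}\Big[(1+\ii\tau)\Big(\big(v(t)\,\big|\,v(s)-v(t)\big)+q(t)-q(s)\Big)\Big]
\]
and $\varphi(y):=e^{-\alpha y}(\tau\sin e^y+\cos e^y-1)$. We have $b^{\alpha D/2}=D^\alpha$ and $\sum_l\xi_l^{-\alpha}\min\{2,h\xi_l\}\le Ch^\alpha/\eta$. Hence Lemma~\ref{l:W} gives
\begin{equation}\label{e:riemann}
\eta h^{-\alpha}F(t,s)=\eta\sum_{l\ge0}\varphi(\log h+l\eta)+O(\eta^\alpha).
\end{equation}

For all real $y$, we have $|\varphi(y)|\le Ce^{-\alpha y}$ and $|\varphi(y)|+|\varphi'(y)|\le Ce^{(1-\alpha)y}$. Use the derivative bound to the left of $\log(1/\eta)$ and the first bound to its right. This shows that the Riemann sum in \eqref{e:riemann} equals $\int_{\log h}^\infty\varphi+O(\eta^\alpha)$. Since $\int_\RR\varphi=I_\alpha\kappa_\alpha$ by \eqref{e:int}, we obtain
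\[
\eta h^{-\alpha}F(t,s)=I_\alpha\kappa_\alpha+O(\eta^{2/m})+O(h^{1-\alpha}).
\]
Take $\alpha:=2/m+C'\eta^{2/m}$, with $C'$ large and depending only on $m$. Then $\alpha\le0.7$ for large $d$. By \eqref{e:kappa}, there are $t_*,c,C>0$, now allowed to depend on $d$, with
\begin{equation}\label{e:F}
ch^\alpha\le F(t,s)\le Ch^\alpha\qquad(0\le s<t\le t_*).
\end{equation}

One more coordinate accounts for $q$. Let $\tilde q:=\operatorname{Re}[(1+\ii\tau)q]$ and $\rho:=\sqrt{B-2\tilde q}$, where $B$ is a large constant. Then
\[
\rho(t)\big(\rho(s)-\rho(t)\big)=\tilde q(t)-\tilde q(s)-\tfrac12\big(\rho(t)-\rho(s)\big)^2.
\]
By the H\"older continuity of $\tilde q$, we can choose $B$ so that $(\rho(t)-\rho(s))^2\le ch^\alpha$. Define regular polygons in $\CC^{D+1}$ by
\[
a_j(t):=e^{2\pi\ii j/m}\big(v(t),\rho(t)\big).
\]
Since $1-e^{-2\pi\ii/m}=(1-\cos(2\pi/m))(1+\ii\tau)$, we have
\[
G_j(t,s)=\big(1-\cos(2\pi/m)\big)\Big(F(t,s)-\tfrac12\big(\rho(t)-\rho(s)\big)^2\Big).
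\]
By \eqref{e:F}, this lies between two positive multiples of $h^\alpha$. The second inequality in \eqref{e:curve} follows from \eqref{e:swap} and \eqref{e:holder}. Thus $a$ is an $\alpha$-curve of polygons in a space of real dimension $2D+2\le d-1$, and Lemma~\ref{l:lift} gives $\gamma(d,m)\le\alpha/2$.
\end{proof}

\subsection{An obstruction that depends only on the dimension}

We return to arbitrary sets $A_1,\dots,A_m$. Fix $x\in X$ and set
\[
\boxed{r_k:=2^{-k/2}\max_{n\le2^k}\|T^nx\|.}
\]
If $\|T^nx\|\ge\sqrt n/(\log n)^\gamma$ eventually, then $r_k\ge ck^{-\gamma}$ eventually. Hence
\begin{equation}\label{e:test}
\textstyle\sum_kr_k^p<\infty\ \text{ for all sets and all $x$}\quad\Rightarrow\quad\gamma(d,m)\ge1/p.
\end{equation}
We first extract polygons from a fast orbit, using the approximating fixed points of Browder \cite{Br}.

\begin{lemma}\label{l:extract}
Let $p\ge2$ and $\Lambda\ge2$, and suppose that $\sum r_k^p=\infty$. Then there are $R>0$, numbers $0<\lambda_k\le1$ and polygons $a_k\in A_1\times\dots\times A_m$, for $k\ge0$, with the following properties. Write $g_{k,j}$ for the edges, $\rho_k:=\|a_{k,1}\|$ and $\varepsilon_k:=\lambda_k\rho_k^2$.
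\begin{enumerate}
\item The vectors $\nu_{k,1}:=g_{k,1}+\lambda_ka_{k,1}$ and $\nu_{k,j}:=g_{k,j}$, for $j\ge2$, satisfy $\scal{\nu_{k,j}}{y-a_{k,j}}\ge0$ for all $y\in A_j$.
\item $\|a_{k,j}-a_{k,j'}\|\le R\le\rho_0$ and $\rho_{k+1}\ge\Lambda\rho_k$.
\item $(\varepsilon_k)$ is bounded and $\sum\varepsilon_k^{p/2}=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $\lambda_k:=2^{-k}$. Let $y_k$ be the fixed point of the contraction $T/(1+\lambda_k)$, and put $a_{k,j}:=P_j\cdots P_1y_k$ for $1\le j\le m$. Then $a_{k,m}=(1+\lambda_k)y_k$ and $\nu_{k,1}=(1+\lambda_k)(a_{k,1}-y_k)$. So (i) is the characterization of projections.

Fix $b_j\in A_j$. Summing (i) with $y=b_j$ gives
\[
\tfrac12\sum_j\|g_{k,j}\|^2+\lambda_k\rho_k^2\le\sum_j\|g_{k,j}\|\,\|b_j\|+\lambda_k\rho_k\|b_1\|.
\]
Hence the edges and the numbers $\varepsilon_k$ are bounded. Let $R>0$ bound the diameters of the polygons. For $n\le2^k$,
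\[
\|T^nx\|\le\|x-y_k\|+n\|Ty_k-y_k\|+\|y_k\|\le\|x\|+3(\rho_k+R).
\]
Thus $r_k\le3\sqrt{\varepsilon_k}+O(2^{-k/2})$. This proves (iii) and shows that $(\rho_k)$ is unbounded.

Choose $k_0$ with $\rho_{k_0}\ge R$, and let $k_{l+1}$ be the first $k>k_l$ with $\rho_k\ge\Lambda\rho_{k_l}$. For $k_l\le k<k_{l+1}$, we have $\varepsilon_k\le\Lambda^22^{k_l-k}\varepsilon_{k_l}$. So the subsequence indexed by $(k_l)$ retains (iii), and it satisfies (ii).
\end{proof}

In the next proof, Carath\'eodory's argument discards all but $d$ vertices. The remaining count uses caps of balls, a device familiar from the approximation of convex bodies (compare \cite{Du}).

\begin{theorem}\label{t:dim}
For any number of sets in $\RR^d$, we have $\sum_kr_k^p<\infty$ with $p=(d-1)^2+1$.
\end{theorem}

\begin{proof}
Suppose not, and apply Lemma~\ref{l:extract} with $\Lambda=6m^2$. Let $e$ be a cluster point of $(a_{k,1}/\rho_k)$. The polygons have bounded diameter, so $e\in\rec A_j$ for every $j$, as in \cite[Theorem~2.5(ii)]{BDM}. A prime will denote projection onto $\{e\}^\perp$.

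Fix $k\ge1$. The numbers $\delta_j:=\scal{\nu_{k,j}}e$ are nonnegative, and their sum is $\lambda_k\scal{a_{k,1}}e$. Write $\nu_{k,j}=g'_{k,j}+f_j$, so that
\[
f_1=\delta_1e+\lambda_ka'_{k,1},\qquad f_j=\delta_je\quad(j\ge2).
\]
Then $\|f_j\|\le\lambda_k\rho_k$. Moreover, the numbers $\scal{f_j}{a_{k,1}}$ are nonnegative and sum to $\varepsilon_k$. Choose $j_0$ with $\scal{f_{j_0}}{a_{k,1}}\ge\varepsilon_k/m$.

For $l<k$, the vector $a_{k,j}-a_{l,j}$ is within $2R+\rho_l\le3\rho_k/\Lambda$ of $a_{k,1}$. By Lemma~\ref{l:extract}(i),
\begin{equation}\label{e:vertex}
\scal{g'_{k,j}}{a'_{l,j}-a'_{k,j}}\ge\scal{f_j}{a_{k,j}-a_{l,j}}\ge\scal{f_j}{a_{k,1}}-\frac{3\varepsilon_k}\Lambda.
\end{equation}

Minimize $\sum_{j\ne j_0}t_j$ subject to $t_j\ge0$ and $\sum_{j\ne j_0}t_jg'_{k,j}=-g'_{k,j_0}$. The choice $t_j\equiv1$ is feasible, because the edges sum to zero. A basic optimal solution therefore has sum at most $m-1$ and a support $I$ with at most $d-1$ elements. Put $t_{j_0}:=1$, multiply \eqref{e:vertex} by $t_j$ and sum. Since $\sum_jt_jg'_{k,j}=0$, the result is
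\begin{equation}\label{e:separate}
\scal{u}{b_l-b_k}\ge\frac{\varepsilon_k}m-\frac{3m\varepsilon_k}\Lambda=\frac{\varepsilon_k}{2m}\qquad(l<k),
\end{equation}
where $u:=(t_jg'_{k,j})_{j\in I}$ and $b_l:=(a'_{l,j}-a'_{l,j_0})_{j\in I}$. Note that $0<\|u\|\le mR$.

Divide the indices $k\ge1$ into finitely many classes according to $(j_0,I)$. Within one class, the points $b_k$ form a bounded subset of a Euclidean space of dimension $N$, where $1\le N\le(d-1)^2$. By \eqref{e:separate}, the open unit ball about $b_k$ has a cap of height $\min\{1,\varepsilon_k/(2m^2R)\}$ that misses the open unit balls about all earlier points. These caps are pairwise disjoint and lie in a bounded set. A cap of height $\theta\le1$ has volume at least $c\,\theta^{(N+1)/2}$. Since $(\varepsilon_k)$ is bounded and $N+1\le p$, the series $\sum\varepsilon_k^{p/2}$ converges over each class. This contradicts Lemma~\ref{l:extract}(iii).
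\end{proof}

\subsection{An obstruction for a fixed number of sets}

We use the product space and its cyclic shift, as in \cite{B03}. For $a,b\in X^m$, set
\[
K(a,b):=\sum_{j=1}^m\scal{a_j-a_{j-1}}{b_j},\qquad G(a,b):=K(a,b-a).
\]
These numbers do not change when either polygon is translated. On
\[
W:=\Big\{a\in X^m\ \Big|\ \textstyle\sum_ja_j=0\Big\},
\]
the symmetric part of $K$ is an inner product $\scal\cdot\cdot_W$, with norm given by $|a|^2=K(a,a)=\frac12\sum_j\|a_j-a_{j-1}\|^2$. Let $\omega$ be the antisymmetric part of $K$.

The discrete Fourier transform diagonalizes $K$ on $W$, with multipliers $1-e^{-2\pi\ii r/m}$ for $1\le r<m$. Their imaginary parts are at most $\tau$ times their real parts in absolute value. Hence
\begin{equation}\label{e:sector}
|\omega(a,b)|\le\tau|a||b|\quad\text{and}\quad|K(a,b)|\le M|a||b|,\qquad\text{where }M:=1+\tau.
\end{equation}

The next lemma is where the dimension enters. Its determinant estimate is known as the elliptical potential lemma; see, e.g., \cite{APS}.

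\begin{lemma}\label{l:rank}
Let $L\ge2$, $w_0,\dots,w_L\in W$ and $\Theta:=68M^6(\dim W)\log(1+L)$. Then
\[
\sum_{k=1}^L|w_k-w_{k-1}|^2\le\Theta\Big(|w_L-w_0|^2+\sum_{0\le l<k\le L}|G(w_k,w_l)|\Big).
\]
\end{lemma}

\begin{proof}
Put $\Delta_k:=w_k-w_{k-1}$ and
\[
S:=\sum_k|\Delta_k|^2,\qquad\mu:=\max_k|\Delta_k|^2,\qquad Z:=\sum_{l<k}|K(\Delta_k,\Delta_l)|.
\]
The identity
\[
K(\Delta_k,\Delta_l)=G(w_k,w_l)-G(w_k,w_{l-1})-G(w_{k-1},w_l)+G(w_{k-1},w_{l-1})
\]
and $G(a,a)=0$ show that $Z\le4\sum_{l<k}|G(w_k,w_l)|$. We may thus assume that $Z<S$. In particular, $\mu>0$.

Define positive definite operators on $W$ by $B_ky:=\mu y+\sum_{l<k}\scal{y}{\Delta_l}_W\Delta_l$. The numbers $\theta_k:=\scal{B_k^{-1}\Delta_k}{\Delta_k}_W$ lie in $[0,1]$, and $\det B_{k+1}=(1+\theta_k)\det B_k$. Therefore
\[
\sum_k\theta_k\le2\log\frac{\det B_{L+1}}{\det B_1}\le2(\dim W)\log(1+L).
\]
Let $y_k\in W$ represent the functional $K(\Delta_k,\cdot)$. By \eqref{e:sector},
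\[
\sum_k\scal{B_ky_k}{y_k}_W\le\mu M^2S+\mu MZ\le2\mu M^2S.
\]
Since $S=\sum_k\scal{y_k}{\Delta_k}_W$, the Cauchy--Schwarz inequality bounds $S^2$ by the product of the last two sums. Hence
\begin{equation}\label{e:S}
S\le4M^2\mu(\dim W)\log(1+L).
\end{equation}

It remains to estimate $\mu$. Suppose that $|K(b,a)|\le Z$. The identities $|a|^2=K(a+b,a)-K(b,a)$ and $|b|^2=K(b,a+b)-K(b,a)$ then give
\[
\max\{|a|^2,|b|^2\}\le M^2|a+b|^2+2Z.
\]
Apply this to $(a,b)=(w_{k-1}-w_0,\Delta_k)$ and to $(a,b)=(w_k-w_0,w_L-w_k)$. We obtain $\mu\le4M^4(|w_L-w_0|^2+Z)$, and \eqref{e:S} finishes the proof.
\end{proof}

\begin{theorem}\label{t:number}
If $m=2$, then $\sum_kr_k^2<\infty$. If $m\ge3$, there is $c_m>0$, depending only on $m$, such that $\sum_kr_k^p<\infty$ for $1/p=1/m+c_md^{-8}$.
\end{theorem}

\begin{proof}
We first choose $p$. If $m=2$, let $p=2$. If $m\ge3$, let $L:=\lceil Cd^4\rceil$. Since $\dim W=(m-1)d$, we can take $C$, depending only on $m$, so large that $\Theta\le L^{0.3}/2$ in Lemma~\ref{l:rank}. By \eqref{e:kappa}, we can then choose $c_m$ so that
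\begin{equation}\label{e:choice}
\alpha:=2/m+2c_md^{-8}\le0.7\quad\text{and}\quad0\le\kappa_\alpha\le L^{-2}.
\end{equation}
Let $p:=2/\alpha$.

Suppose that $\sum r_k^p=\infty$, and apply Lemma~\ref{l:extract} with $\Lambda=2$. Let $w_k$ be the translate of $a_k$ that lies in $W$. Then $B:=\sup_k|w_k|^2<\infty$. Summing Lemma~\ref{l:extract}(i) over $j$ gives
\begin{equation}\label{e:chain}
G(w_k,w_l)\ge\lambda_k\scal{a_{k,1}}{a_{k,1}-a_{l,1}}\ge\varepsilon_k/2\qquad(l<k).
\end{equation}
If $m=2$, then $\omega=0$, so $\varepsilon_k\le2G(w_k,w_{k-1})\le|w_{k-1}|^2-|w_k|^2$. Thus $\sum\varepsilon_k<\infty$, a contradiction. Assume from now on that $m\ge3$.

Fix $N\ge1$ and put $S:=\sum_{k=1}^N\varepsilon_k^{1/\alpha}$. Divide $[0,S[$ into consecutive intervals $U_1,\dots,U_N$ of lengths $|U_k|=\varepsilon_k^{1/\alpha}$. Let $w\colon\RR\to W$ equal $w_0$ on $[-S,0[$, $w_k$ on $U_k$, and $0$ elsewhere. For $h>0$, define
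\[
V(h):=\int_\RR|w(t)-w(t-h)|^2dt,\qquad Y(h):=\int_\RR\big|G(w(t),w(t-h))\big|\,dt.
\]
Both are $O(\min\{h,1\})$, because $w$ is a compactly supported step function. Hence
\[
E:=\int_0^\infty\frac{V(h)}{h^{1+\alpha}}\,dh\quad\text{and}\quad
J_\pm:=\iint_{s<t}\frac{\max\{\pm G(w(t),w(s)),0\}}{(t-s)^{1+\alpha}}\,ds\,dt
\]
are finite. We compare them in three steps.

\emph{Step 1: $E\le L^2(J_++J_-)$.} Apply Lemma~\ref{l:rank} to $w(t),w(t+h),\dots,w(t+Lh)$ and integrate over $t$. This gives
\[
LV(h)\le\Theta V(Lh)+\Theta L\sum_{r=1}^LY(rh).
\]
Integrating against $h^{-1-\alpha}dh$ yields $LE\le\Theta L^\alpha E+\Theta L^{2+\alpha}(J_++J_-)$. Since $\Theta L^\alpha\le L/2$, the claim follows.

\emph{Step 2: $J_+-J_-\le\kappa_\alpha E/2$.} Let $\widehat w$ be the unitary Fourier transform of $w$, and extend $\omega$ sesquilinearly to the complexification of $W$. By antisymmetry and \eqref{e:sector}, $\psi(\xi):=\ii\,\omega(\widehat w(\xi),\widehat w(\xi))$ is real and $|\psi|\le\tau|\widehat w|^2$. Plancherel's theorem gives
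\begin{align*}
V(h)&=2\int_\RR(1-\cos h\xi)\,|\widehat w(\xi)|^2d\xi,\\
\int_\RR G(w(t),w(t-h))\,dt&=-\tfrac12V(h)+\int_\RR\sin(h\xi)\,\psi(\xi)\,d\xi.
\end{align*}
Integrate both identities against $h^{-1-\alpha}dh$. The first becomes $E=2I_\alpha\int|\xi|^\alpha|\widehat w|^2d\xi$. The finiteness of this integral, together with $\int_0^\infty|\sin u|u^{-1-\alpha}du<\infty$, justifies Fubini's theorem in the second. By \eqref{e:int},
\[
J_+-J_-\le-\tfrac12E+\tfrac12\tau\tan(\pi\alpha/2)E=\tfrac12\kappa_\alpha E.
\]

\emph{Step 3: $S$ is bounded.} The first two steps and \eqref{e:choice} give $J_+\le3J_-$. By \eqref{e:chain}, a pair $s<t$ can contribute to $J_-$ only if $s<-S\le t<S$. In that case $G(w(t),w(s))=-|w(t)|^2\ge-B$. Therefore
\[
J_-\le\frac{B(2S)^{1-\alpha}}{\alpha(1-\alpha)}.
\]
To estimate $J_+$, keep only the pairs for which $t\in U_k$ and $s$ lies in the interval of length $|U_k|$ immediately to the left of $U_k$. By \eqref{e:chain},
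\[
J_+\ge\sum_{k=1}^N\frac{\varepsilon_k}2\,\frac{|U_k|^2}{(2|U_k|)^{1+\alpha}}\ge\frac S8.
\]
Hence $S^\alpha\le48B/(\alpha(1-\alpha))$, independently of $N$. Since $1/\alpha=p/2$, this contradicts Lemma~\ref{l:extract}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Item (ii) follows from Theorem~\ref{t:dim} and \eqref{e:test}. Item (iii) follows from Theorems~\ref{t:high} and~\ref{t:number} and \eqref{e:test}. Theorems~\ref{t:dim} and~\ref{t:number} also give $\gamma(d,m)\ge1/2$ when $d=2$ or $m=2$. The rest of (i) follows from Example~\ref{ex:two}, Theorem~\ref{t:three} and the monotonicity of $\gamma$.
\end{proof}

\subsection{Conclusion}

For compositions of projectors, the speed in Pazy's sublinear alternative is limited both by the number of sets and by the dimension. Three sets and three dimensions are exactly what is needed to improve on the logarithmic exponent of alternating projections. For $m\ge3$, the exponent $1/m$ is approached as $d\to\infty$, but it is not reached in any finite dimension.

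We have not determined $\gamma(d,m)$ for any pair $d,m\ge3$, and the two powers of $d$ in Theorem~\ref{t:main}(iii) do not match. Our results show that $\inf_m\gamma(d,m)$ is positive and tends to $0$ as $d\to\infty$; its true order remains open.

\end{document}
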